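# Superpositions of Quasiconvex Functions: the Sharp Hölder Exponent in Dimension at Least Four

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how smooth a function on $\mathbb R^n$ must be to guarantee that it is a superposition of quasiconvex functions, that is, a series or an integral of such functions with an integrable bound. A Lipschitz gradient is always enough. For $n\ge4$ we show that no smaller Hölder exponent is enough: there is a radiant function, of class $C^{1,\alpha}$ for all $\alpha<1$, which is a superposition on no ball, even if negative weights are allowed. For $n\ge5$ no modulus of continuity weaker than the Lipschitz one is enough and, for positive weights, the counterexample can be taken concave. For $n\ge 6$ this gives a convex coradiant set with a continuous concave cogauge, none of whose cogauges is a superposition on any ball in its conic hull. We also show that, for $n\ge4$, the best exponent with which the discrepancy over convex sets controls the Wasserstein distance on a ball is $1/2$. In dimensions two and three we obtain only bounds on the critical smoothness.

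*Keywords:* Quasiconvex functions, radiant functions, concave cogauge, coradiant sets, isotropic discrepancy

*Mathematics Subject Classification:* 26B25, 52A30, 26B40, 11K38

## 1. Introduction

This paper deals with the functions which can be built by adding up quasiconvex functions. A function is *quasiconvex* if its sublevel sets are convex, and *radiant* if they are star-shaped at the origin. Addition preserves the second property but not the first, and one would like to know how much of convexity survives in a sum.

Zaffaroni [13] records the description of the sums of quasiconvex functions as an open question, and examines the claim that every radiant function is a sum of quasiconvex radiant ones. A key tool there is the separation of a point from a radiant set by a superlinear function. The convex sets which perform this separation are studied in [14], where it is proved that a closed convex coradiant set has a continuous concave cogauge exactly when the origin is interior to its outer kernel. We take up the question for infinite sums, with no requirement that the summands be radiant. We ask it both for radiant functions and for the concave cogauges themselves.

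Up to a constant and a sign, a bounded quasiconvex function is an integral of indicators of convex sets. For this reason the same problem arises in numerical integration. Harman [4] and Pausinger and Svane [7] define a variation with respect to convex sets, which bounds the integration error in terms of the discrepancy over convex sets (see also [1]). It is shown in [7] that $C^2$ functions have finite variation. In the other direction, Stute [11] for $n\geq 3$ and Beck [2] for $n=2$ obtain $N$-point sets whose discrepancy is $N^{-2/(n+1)}$ up to logarithms. By duality these give $C^{1,\alpha}$ functions of infinite variation for $\alpha<(n-1)/(n+1)$. Schmidt's lower bound [9] shows that this argument cannot go further. We know of no earlier result which closes the gap in any dimension $n\ge2$.

Our main purpose is to close it for all $n\ge4$. We prove that in these dimensions the critical exponent is $\alpha=1$, even for radiant functions and with weights of both signs. For $n\ge5$ we prove that a modulus of continuity of the gradient guarantees a representation if and only if it is a Lipschitz modulus. In this sense arbitrary series and integrals achieve no more than a sum of $2n+1$ terms. For $n\ge5$ and positive weights the same holds within the class of concave functions, and for $n\ge6$ within the class of continuous concave cogauges of [14].

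Some restriction on the dimension is needed, since in the plane every $\alpha>1/2$ is sufficient. We do not determine the critical exponent for $n=2$ or $n=3$: we place it in $[1/3,1/2]$ and in $[2/3,1]$ respectively. The planar bounds also follow from known results.

Section 2 contains the definitions and the sufficient conditions. In Section 3 we construct explicit functions of size one and frequency $\lambda$ whose integral over every convex set is $O(\lambda^{-2})$ for $n\ge5$, and $O(\lambda^{-2}\log\lambda)$ for $n=4$. They consist of small plane waves, with directions arranged so that no convex surface is tangent to many of them. The estimate combines van der Corput's integration by parts (see [10]) with Minty's parametrization of a monotone graph [6]. The main results are derived in Section 4, and Section 5 gives an application to probability measures.

We work in $\mathbb R^n$, $n\ge2$, with the Euclidean norm. We put $d=n-1$ and write $x=(w,z)\in\mathbb R^d\times\mathbb R$. Balls are open unless stated otherwise, $|E|$ is the Lebesgue measure of $E$, and $[f\le s]$ is a sublevel set. The letter $M$ denotes constants depending only on $n$, which may change from line to line, and $a\lesssim b$ means $a\le Mb$. Constants $M_\psi$ may also depend on a function $\psi$.

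## 2. Preliminaries on cogauges and superpositions

A proper subset $C$ of $\mathbb R^n$ is *coradiant* if $0\notin C$ and $tC\subseteq C$ for all $t\ge1$. A *cogauge* of $C$ is a positively homogeneous function $F$ with $C=[F\ge1]$. All cogauges of $C$ agree on $\operatorname{cone}C=\bigcup_{t>0}tC$. The *outer kernel* of $C$ is the set of points $y$ such that $y+t(x-y)\in C$ for all $x\in C$ and $t\ge1$. A nonempty closed convex coradiant set is *strongly shady* if the origin is interior to its outer kernel. By [14, Theorem 3.6], this happens if and only if the set has a continuous superlinear cogauge $F:\mathbb R^n\to\mathbb R$.

**Definition 2.1.** A function $f$ is a *superposition* (of quasiconvex functions) on a ball $B$ if
$$f(x)=\int_T q(t,x)\,d\mu(t)\qquad\text{for almost every }x\in B,$$
where $\mu$ is a $\sigma$-finite positive measure, $q$ is jointly measurable, each $q(t,\cdot)$ is quasiconvex on $B$, and $|q(t,x)|\le b(t)$ for some $b\in L^1(\mu)$. A *signed superposition* is a difference of two superpositions.

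The definition includes every series $\sum q_i$ with $\sum\sup|q_i|<\infty$. Locally it also includes the other usual kinds of sums.

**Proposition 2.2.** *Each of the following is a superposition on some ball:*

(a) *a finite sum of real-valued quasiconvex functions on a ball;*

(b) *a pointwise convergent series of nonnegative quasiconvex functions on a ball;*

(c) *a pointwise convergent series of real-valued quasiconvex radiant functions on $\mathbb R^n$.*

*Proof.* A quasiconvex function $q$ is Lebesgue measurable, and on a simplex it is bounded above by its largest value at a vertex. Bounding this value by the sum over the vertices gives (b). Statement (c) follows from (b) by subtracting from each term its value at the origin, which is its minimum.

If $q$ were unbounded below on every ball contained in a ball $B$, each convex set $[q\le-m]$ would be dense in $B$, and so would contain $B$. This is impossible. Shrinking the ball once for each summand gives (a). □

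A *modulus* is a continuous, concave, nondecreasing function $\omega$ on $[0,\infty)$ which vanishes exactly at $0$. A differentiable function is of class $C^{1,\omega}$ if, on each compact subset of its domain, $|\nabla f(x)-\nabla f(y)|$ is at most a constant times $\omega(|x-y|)$. For $\omega(t)=t^\alpha$ we write $C^{1,\alpha}$.

We claim no novelty for the following sufficient conditions. The first is elementary (compare [7]). The second is a standard fact about ridge functions (see [5, 8]).

**Proposition 2.3.** (a) *A $C^{1,1}$ function on $\mathbb R^n$ is, on every ball, a sum of $2n+1$ bounded continuous quasiconvex functions.*

(b) *If $\alpha>1/2$, a $C^{1,\alpha}$ function on $\mathbb R^2$ is a superposition on every ball.*

*Proof.* (a) For large $c$ the function $f+c|x|^2$ is convex on the ball. The remainder $-c|x|^2$ is the sum of the $2n$ functions $-c\max(\pm x_i,0)^2$, each of which is a monotone function of one coordinate.

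(b) After multiplication by a cutoff, $\hat f$ is integrable and $\int|\xi|^3|\hat f|^2<\infty$. Fourier inversion gives $f(x)=\int_{S^1}F_\theta(\langle\theta,x\rangle)\,d\theta$, where
$$F_\theta(t)=(2\pi)^{-2}\operatorname{Re}\int_0^\infty\hat f(r\theta)e^{irt}\,r\,dr .$$
By Plancherel's theorem, $|F_\theta(0)|+\|F_\theta'\|_{2}^2$ is integrable in $\theta$. Hence, on any bounded interval, $F_\theta$ is a sum of two monotone functions whose bounds are integrable in $\theta$. □

## 3. Oscillating functions with small integrals over convex sets

For $j\in\mathbb Z^d$ put
$$p_j=\frac1{2n}\big(\{j_1\sqrt2\},\dots,\{j_d\sqrt2\}\big),\qquad\theta_j=(-p_j,1),$$
where braces denote fractional parts. If $h\ne0$ and $a$ are integers with $|h\sqrt2-a|<1$, then
$$|h\sqrt2-a|=\frac{|2h^2-a^2|}{|h\sqrt2+a|}\ge\frac1{4|h|}.$$
It follows that
$$|j-j'|\,|p_j-p_{j'}|\ge\frac1{8n}\qquad(j\ne j').\tag{1}$$

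Fix an orthonormal basis $v_1,\dots,v_n$ whose sum is $(0,\dots,0,\sqrt n)$. Since $|p_j|\le1/(2\sqrt n)$, we have
$$1\le|\theta_j|\le2,\qquad \frac1{2\sqrt n}\le\langle\theta_j,v_i\rangle\le2 .\tag{2}$$
Fix also a nonzero smooth function $\chi$, with $0\le\chi\le1$, supported in the ball of radius $1/2$ about the origin.

**Definition 3.1.** A *profile* is a smooth $1$-periodic function $\psi$ with mean zero and $\psi\ge-1$. We write $\psi_0=\psi$, and $\psi_{i+1}$ for the periodic primitive of $\psi_i$ with mean zero.

Let $\delta\in\{1/2,1/4,\dots\}$ and set
$$\rho=\delta^2,\qquad\lambda=\delta^{-3},\qquad\text{so that }\ \lambda\rho=1/\delta .$$
For $k=(j,l)\in\mathbb Z^d\times\mathbb Z$, let $Q_k$ be the closed ball with centre $\rho k$ and radius $\rho/2$. Given a profile $\psi$, define
$$\chi_k(x)=\chi(x/\rho-k),\qquad g_k(x)=\chi_k(x)\,\psi''(\lambda\langle\theta_j,x\rangle).$$
The supports of these functions are disjoint. Given a ball $B$ of radius at most $1$, we put
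$$g=\sum_{Q_k\subseteq B}g_k.\tag{3}$$
Sums over $k$ will always be restricted to these indices. The following is the main result of this section.

**Theorem 3.2.** *For every convex set $L\subseteq\mathbb R^n$,*
$$\lambda^2\int_Lg\ \le\ M\sum_\sigma\sigma^{n-4}+M_\psi\,\delta\sum_\sigma\sigma^{n-5},$$
*where $\sigma$ runs over $\delta,2\delta,4\delta,\dots,1$.*

The estimate is one-sided, and its first constant does not depend on the profile. This will be essential for concave functions.

We begin with two simple bounds. By (2), we may integrate by parts along any line parallel to $v_i$, and each integration gains a factor $\delta$. Seven integrations show that
$$\lambda^2\sum_k\Big|\int_Zg_k\Big|\le M_\psi\delta\tag{4}$$
whenever $Z$ is a measurable union of lines parallel to one $v_i$. This includes $Z=\mathbb R^n$. A convex set $L$ meets each such line in an interval, so one integration by parts gives
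$$\Big|\int_Lg_k\Big|\le M_\psi\,\rho^{d}/\lambda.\tag{5}$$

The bound (5) can be improved when the boundary of $L$ crosses the wave fronts at an angle at least $\sigma$.

**Lemma 3.3.** *Let $k=(j,l)$ and $\delta\le\sigma\le1$. Suppose that $L$ coincides on $Q_k$ with an intersection of halfspaces $\{\langle\nu,x\rangle\le b_\nu\}$, $\nu\in N$, where $N\neq\emptyset$ has diameter at most $\eta$. Suppose also that there is a unit vector $e\perp\theta_j$ such that $|\nu|\lesssim1$ and $\langle\nu,e\rangle\gtrsim\sigma$ for all $\nu\in N$. Then*
$$\lambda^2\int_Lg_k\le\rho^{d-1}\Big[\Big(M+M_\psi\frac\delta\sigma\Big)\frac{\min(\eta,\sigma)}{\sigma^2}+M_\psi\frac{\delta^3}{\sigma^4}\Big].$$

*Proof.* Use orthonormal coordinates $(s,t,y)$ with $s=\langle e,x\rangle$ and $t=\langle\theta_j,x\rangle/|\theta_j|$. Put $\Lambda=\lambda|\theta_j|$ and fix $y$.

The section of the intersection of halfspaces has the form $\{s\le h(t)\}$, where $h$ is an infimum of affine functions with slopes $-\nu_t/\nu_s$. These slopes have absolute value at most $M/\sigma$, and any two of them differ by at most $M\eta/\sigma^2$. We may discard empty sections, so $h$ is finite and concave. By mollification we may also assume it smooth. Then
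$$|h'|\lesssim\frac1\sigma,\qquad h''\le0,\qquad\int|h''|\lesssim\frac{\min(\eta,\sigma)}{\sigma^2}.\tag{6}$$

Let $X(s,t)=\int_{-\infty}^s\chi_k(s',t,y)\,ds'$. For a constant $m$ let $D_m=m\partial_s+\partial_t$, and put
$$F_i(t)=(D_m^iX)(h(t),t),\qquad G_i(t)=(D_m^i\chi_k)(h(t),t,y),$$
where $m$ is set equal to $h'(t)$ after the differentiation. These functions vanish outside an interval of length $\rho$. They satisfy
$$F_0'=F_1,\qquad F_i'=F_{i+1}+i\,h''G_{i-1}\quad(i\ge1).$$
The integral of $g_k$ over the section is $I=\int\psi''(\Lambda t)F_0(t)\,dt$. Five integrations by parts give
$$\Lambda^2I=\sum_{i=0}^3\frac{i+1}{(-\Lambda)^{i}}\int\psi_i(\Lambda t)\,h''G_i\,dt-\frac1{\Lambda^{3}}\int\psi_3(\Lambda t)F_5\,dt.\tag{7}$$

Since $\psi\ge-1$, $h''\le0$ and $0\le G_0\le1$, the term $i=0$ is at most $\int|h''|$. Since $|G_i|\lesssim(\rho\sigma)^{-i}$, the terms $i=1,2,3$ are at most $M_\psi(\delta/\sigma)\int|h''|$.

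In $F_5$, the summand $\partial_t^5X$ is $O(\rho^{-4})$. The other summands are $O(\rho^{-4}\sigma^{-4}|h'|)$, and they vanish unless $h(t)$ lies in a fixed interval of length $\rho$. By concavity, the integral of $|h'|$ over such $t$ is at most $2\rho$. Hence $\int|F_5|\lesssim\rho^{-3}\sigma^{-4}$, and the last term of (7) is at most $M_\psi\delta^3/\sigma^4$.

To conclude, use (6) and $\lambda\le\Lambda$, and integrate in $y$ over a set of measure at most $\rho^{d-1}$. □

Next we count the waves to which a convex surface can be almost tangent. Let $W\subseteq\mathbb R^d$ be a ball of radius at most $1$. Let $u:\mathbb R^d\to\mathbb R$ be smooth and convex, with $|\nabla u|\le\sqrt n$. Denote by $W_j$ the closed ball with centre $\rho j$ and radius $\rho/2$, and put
$$\eta_j=\operatorname{diam}\nabla u(W_j),\qquad\sigma_j=\operatorname{dist}\big(p_j,\operatorname{conv}\nabla u(W_j)\big),$$
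$$J(\sigma)=\{j:\ \rho j\in W,\ \sigma_j\le\sigma\}.$$
We say that a family of sets has *bounded overlap* if no point belongs to more than $M$ of them.

**Lemma 3.4.** (a) *If the balls $V_i$ have a common radius $r\le2$, centres in $W$ and bounded overlap, then $\sum_i\operatorname{diam}\nabla u(V_i)\lesssim r^{1-d}$.*

(b) *If $\delta\le\sigma\le1$ and $r=\rho/\sigma$, then*
$$\#J(\sigma)\lesssim r^{-d},\qquad\sum_{j\in J(\sigma)}\min(\eta_j,\sigma)\lesssim r^{1-d}.$$

*Proof.* (a) Let $2V$ be the ball concentric with $V$ of twice the radius. A convex function $v$ satisfies $\sup_V|\nabla v|\lesssim r^{-d-1}\int_{2V}|v|$; see [3, Section 6.3]. Apply this to $u$ minus a suitable affine function and use the Poincaré inequality twice. Since $\|D^2u\|\le\Delta u$, we get
$$\operatorname{diam}\nabla u(V)\lesssim r^{1-d}\int_{2V}\Delta u.$$
The balls $2V_i$ have bounded overlap and lie in a ball of radius $5$. The integral of $\Delta u$ over that ball is at most $M$, by the divergence theorem.

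(b) By (1), indices $j$ with $\rho j$ in a ball of radius $Mr$ have vectors $p_j$ at mutual distance $\gtrsim\sigma$. Therefore, for all $w,p\in\mathbb R^d$,
$$\#\{j:\ |\rho j-w|\le Mr,\ |p_j-p|\le M\sigma\}\lesssim1.\tag{8}$$

Put $\tau=r/\sigma\le1$ and $T(w)=w+\tau\nabla u(w)$. This map is a diffeomorphism of $\mathbb R^d$ with $\det DT\ge1$. Monotonicity of $\nabla u$ gives
$$|T(w)-T(w')|^2\ge|w-w'|^2+\tau^2|\nabla u(w)-\nabla u(w')|^2.\tag{9}$$

For $j\in J(\sigma)$ choose $q_j\in\operatorname{conv}\nabla u(W_j)$ with $|q_j-p_j|\le\sigma$. For all $w$ we have
$$\langle\nabla u(w)-q_j,\,w-\rho j\rangle\ge-M\rho .$$
Indeed, by monotonicity this holds with any element of $\nabla u(W_j)$ in place of $q_j$, and it passes to convex combinations. Take $w=w_j:=T^{-1}(\rho j+\tau q_j)$. Since $w_j-\rho j=-\tau(\nabla u(w_j)-q_j)$ and $\rho\tau=r^2$, we obtain
$$|w_j-\rho j|\lesssim r,\qquad|\nabla u(w_j)-q_j|\lesssim\sigma.$$

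Let $E_j=\{w:|T(w)-T(w_j)|<r\}$. By (9), each $w\in E_j$ satisfies $|w-\rho j|\lesssim r$ and $|\nabla u(w)-p_j|\lesssim\sigma$. So the sets $E_j$ have bounded overlap, by (8). They all lie in a ball $W^*$ of radius $M$, and $\int_{E_j}\det DT\gtrsim r^d$. For $J'\subseteq J(\sigma)$ and $E=\bigcup_{j\in J'}E_j$, it follows that
$$r^d\,\#J'\lesssim\int_E\det DT\le|E|+|T(W^*)|-|W^*|\lesssim|E|+\tau.\tag{10}$$
The middle inequality uses $\det DT\ge1$, and the last one holds because $T$ moves points by at most $\sqrt n\,\tau$. Taking $J'=J(\sigma)$ proves the first estimate.

For the second, let $S$ be a maximal $r$-separated subset of $W$. For $s\in S$ let $\eta(s)$ be the diameter of the image under $\nabla u$ of the ball with centre $s$ and radius $2r$. By (a), $\sum_s\eta(s)\lesssim r^{1-d}$. Assign to each $j\in J(\sigma)$ a point $s(j)\in S$ within distance $r$ of $\rho j$. Since $\rho\le r$, we have $\eta_j\le\eta(s(j))$.

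If $\eta(s)\le\sigma$, every $j$ assigned to $s$ satisfies $|p_j-\nabla u(s)|\le2\sigma$, so by (8) there are at most $M$ such $j$. All these indices together contribute at most $M\sum_s\eta(s)\lesssim r^{1-d}$ to the sum.

Let $J'$ consist of the remaining indices. At most $Mr^{1-d}/\sigma$ points $s$ have $\eta(s)>\sigma$, and $E$ lies within distance $Mr$ of them. Thus $|E|\lesssim r/\sigma=\tau$, and (10) gives $\sigma\,\#J'\lesssim r^{1-d}$. □

*Proof of Theorem 3.2.* We may assume that $L$ is nonempty and compact. For any convex set $L'$ and any vector $v\ne0$, one checks on each line parallel to $v$ that
$$1_{L'}=1_{L'+\mathbb R_+v}+1_{L'-\mathbb R_+v}-1_{L'+\mathbb Rv}.$$
Apply this identity with $v_1$, then apply it to the two positive terms with $v_2$, and so on. The negative terms are covered by (4). It remains to estimate $\lambda^2\int_{L+O}g$ for each of the orthants
$$O=\Big\{\sum_it_i\varepsilon_iv_i:\ t_i\ge0\Big\},\qquad\varepsilon_i=\pm1 .$$

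In orthonormal coordinates whose last axis is the diagonal of $O$, the set $L+O$ is the epigraph of a convex $\sqrt n$-Lipschitz function $u$. By mollification we may assume that $u$ is smooth; its epigraph remains invariant under addition of $O$. The outer normals $\nu=(\nabla u,-1)$ then satisfy $1\le|\nu|\lesssim1$ and $\varepsilon_i\langle\nu,v_i\rangle\le0$.

The balls $Q_k$ which miss the graph of $u$ contribute at most $M_\psi\delta$, by (4). Consider the balls which meet it. Since $u$ is Lipschitz, their projections along the last axis have bounded overlap. In particular there are at most $M\rho^{-d}$ of them. On each such ball, the epigraph coincides with the intersection of its tangent halfspaces at the points lying over the projection of the ball. We apply Lemma 3.3 to these halfspaces.

*Case 1: both signs occur among the $\varepsilon_i$.* Let $n_i$ be the number of indices with the same sign as $\varepsilon_i$, and put
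$$e_0=-\sum_i\frac{\varepsilon_i\,v_i}{n_i\langle\theta_j,v_i\rangle}.$$
Then $e_0\perp\theta_j$. By (2), $|e_0|\lesssim1$ and $\langle\nu,e_0\rangle\gtrsim\sum_i|\langle\nu,v_i\rangle|\ge1$. So Lemma 3.3 applies with $\sigma=1$. By Lemma 3.4(a), the total contribution is at most
$$\rho^{d-1}\big[(M+M_\psi\delta)\rho^{1-d}+M_\psi\delta^3\rho^{-d}\big]\le M+M_\psi\delta.\tag{11}$$

*Case 2: all $\varepsilon_i=1$.* Here we can use the original coordinates $(w,z)$, and we take for $W$ the projection of $B$. For each $j$, at most $M$ balls $Q_{(j,l)}$ meet the graph. By (5) and Lemma 3.4(b), the indices $j\in J(\delta)$ contribute at most
$$M_\psi\lambda\rho^d\delta^{-d}=M_\psi\delta^{n-4}.$$

If $\sigma_j>\delta$, there is a unit vector $e'\in\mathbb R^d$ such that $\langle\nabla u-p_j,e'\rangle\ge\sigma_j$ on $W_j$. The vector $e_0=(e',\langle p_j,e'\rangle)$ is orthogonal to $\theta_j$. It has norm at most $2$, and $\langle\nu,e_0\rangle\ge\sigma_j$ for the normals over $W_j$.

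The indices with $\sigma_j>1$ are therefore estimated as in (11). For $\sigma\in\{2\delta,\dots,1\}$ and $r=\rho/\sigma$, Lemmas 3.3 and 3.4(b) show that the indices with $\sigma/2<\sigma_j\le\sigma$ contribute at most
$$\rho^{d-1}\Big[\Big(M+M_\psi\frac\delta\sigma\Big)\frac{r^{1-d}}{\sigma^2}+M_\psi\frac{\delta^3r^{-d}}{\sigma^4}\Big]\le M\sigma^{n-4}+M_\psi\,\delta\,\sigma^{n-5}.$$

*Case 3: all $\varepsilon_i=-1$.* The set is now $\{z\le-u(w)\}$, with outer normals $(\nabla u,1)$ in the original coordinates. Repeat Case 2, defining $\sigma_j$ and $e'$ with $-p_j$ in place of $p_j$ and keeping $e_0=(e',\langle p_j,e'\rangle)$. Lemma 3.4 still applies, because the vectors $-p_j$ also satisfy (1).

Adding the contributions proves the theorem. □

We record the two forms in which the theorem will be used. Put
$$\Gamma_2(\lambda)=\lambda^{2/3},\qquad\Gamma_3(\lambda)=\lambda^{1/3},\qquad\Gamma_4(\lambda)=\log\lambda,\qquad\Gamma_n(\lambda)=1\quad(n\ge5).$$

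**Corollary 3.5.** (a) *If $\psi(t)=\cos2\pi t$, then $\lambda^2|\int_Lg|\lesssim\Gamma_n(\lambda)$ for every convex set $L$.*

(b) *If $n\ge5$, there is a constant $M_*$, depending only on $n$, with the following property. For every profile and all sufficiently small $\delta$, we have $\lambda^2|\int g|\le M_*$, and $\lambda^2\int_Lg\le M_*$ for every convex set $L$.*

*Proof.* For (a), apply Theorem 3.2 to the two profiles $\pm\psi$. For (b), the first sum in the theorem is at most $2$, while the second term tends to $0$ with $\delta$. The bound on $\int g$ follows from (4). □

## 4. The smoothness needed for a superposition

If $q$ is quasiconvex on $B$ and $|q|\le b$, then $q=b-\int_{-b}^b1_{[q\le s]}\,ds$. By Fubini's theorem, a superposition $f$ on $B$ therefore satisfies
$$\int fg\ \ge\ -\|b\|_{L^1(\mu)}\Big(\Big|\int g\Big|+2\sup_{L\text{ convex}}\int_Lg\Big).\tag{12}$$
The same holds with $-g$ in place of $g$. To violate (12), we associate with the function $g$ in (3) the function
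$$U(x)=\lambda^{-2}\sum_k\chi_k(x)\,\psi_2(\lambda\langle\theta_j,x\rangle).$$

**Lemma 4.1.** *Fix $B$, a profile $\psi$ and a modulus $\omega$, and put $R(\lambda)=\lambda\,\omega(1/\lambda)$. Then:*

(a) *$\|D^iU\|_\infty\le M_\psi\lambda^{i-2}$ for $i=0,1,2$, and $|\nabla U(x)-\nabla U(y)|\le M_\psi\,\omega(|x-y|)/R(\lambda)$;*

(b) *$D^2U\ge-5I$ for all sufficiently small $\delta$;*

(c) *$\lambda^2\int gU\to|B|\,\|\chi\|_2^2\int_0^1\psi^2$ as $\delta\to0$;*

(d) *$\lambda^2\int gh\to0$ as $\delta\to0$, for every fixed $h\in C^\infty(\mathbb R^n)$.*

*Proof.* The first bounds in (a) follow by differentiation. They give $|\nabla U(x)-\nabla U(y)|\le M_\psi\min(|x-y|,1/\lambda)$. Since $\omega$ is concave and nondecreasing, $\min(t,1/\lambda)\le\omega(t)/R(\lambda)$, and (a) is proved.

On $Q_k$, the Hessian of $U$ differs from $\chi_k\,\psi(\lambda\langle\theta_j,x\rangle)\,\theta_j\otimes\theta_j$ by at most $M_\psi\delta$. Since $\psi\ge-1$ and $|\theta_j|\le2$, this gives (b).

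The periodic function $\psi''\psi_2$ has mean $\int_0^1\psi^2$. Replacing it by its mean changes $\lambda^2\int_{Q_k}gU$ by at most $M_\psi\rho^n\delta$, as one integration by parts shows. The number of balls $Q_k\subseteq B$ is asymptotic to $|B|\rho^{-n}$, and (c) follows.

Finally, (d) is proved like (4), with $h\chi_k$ in place of $\chi_k$. □

Consider the balls with rational centre and rational radius at most $1$ whose closures omit the origin. Let $B_1,B_2,\dots$ be a sequence in which each of them occurs infinitely often. In the next two proofs we choose successively a profile and a parameter $\delta_i$ for $B_i$. We write $\lambda_i$, $g^{(i)}$ and $U_i$ for the resulting objects, and put
$$\ell_i(h)=\lambda_i^2\int g^{(i)}h .$$

**Theorem 4.2.** *Let $n\ge2$, and let $\omega$ be a modulus such that*
$$\limsup_{t\to0}\frac{\omega(t)}{t\,\Gamma_n(1/t)}=\infty.$$
*Then there is a radiant function $f\in C^{1,\omega}(\mathbb R^n)$ which is a signed superposition on no ball.*

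*Proof.* We use the profile $\cos2\pi t$ throughout. The function $R$ is nondecreasing, and $\Gamma_n(8\lambda)\lesssim\Gamma_n(\lambda)$ for $\lambda\ge8$. Hence $R/\Gamma_n$ is unbounded along the admissible values $\lambda=8,8^2,\dots$

Put $f_0=|x|^2$ and $f_i=2^{-i}R(\lambda_i)U_i$ for $i\ge1$. By Lemma 4.1(a), the gradient of $f_i$ has modulus of continuity $M2^{-i}\omega$, and the $C^1$ norm of $f_i$ is at most $M\omega(1/\lambda_i)$. Using also parts (c) and (d) of the lemma, we can choose $\lambda_i$ so large that
$$\ell_i(f_i)\ge i\,\Gamma_n(\lambda_i)+2,\qquad|f_i|\le2^{-i},\qquad|\nabla f_i(x)|\le2^{-i}|x|,$$
and
$$|\ell_i(f_0+\dots+f_{i-1})|\le1,\qquad|\ell_m(f_i)|\le2^{-i}\quad(1\le m<i).\tag{13}$$

The function $f=\sum_{i\ge0}f_i$ is of class $C^{1,\omega}$. It satisfies $\langle\nabla f(x),x\rangle\ge|x|^2$, so it increases along rays and is radiant. By (13),
$$\ell_i(f)\ge i\,\Gamma_n(\lambda_i)\qquad\text{for all }i\geq 1.$$

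Suppose that $f$ is a signed superposition on some ball. Then it is one on a ball $B$ of our list. By (12) and Corollary 3.5(a), the ratio $\ell_i(f)/\Gamma_n(\lambda_i)$ is bounded over the infinitely many $i$ with $B_i=B$. This is a contradiction. □

For $n\ge4$ we can take $\omega(t)=t\log^2(1/t)$ near $0$. We then obtain a single radiant counterexample which is of class $C^{1,\alpha}$ for all $\alpha<1$. The theorem also applies to $\omega(t)=t^\alpha$ with $\alpha<2/3$ for $n=3$, and with $\alpha<1/3$ for $n=2$.

Functions of bounded variation with respect to convex sets, in the sense of [1, 7], are uniform limits of linear combinations of indicators of convex sets with bounded sums of absolute coefficients. For such a function, $|\int fg|$ is at most a constant times $\sup_L|\int_Lg|$. So our examples have infinite variation, and for $n\ge4$ the $C^2$ condition of [7] cannot be relaxed to any $C^{1,\alpha}$ with $\alpha<1$.

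A concave function is trivially a signed superposition, so two-sided estimates cannot exclude it. For positive weights we use the one-sided form of Theorem 3.2.

**Theorem 4.3.** *Let $n\ge5$, and let $\omega$ be a modulus such that $\omega(t)/t$ is unbounded. Then there is a concave function $f\in C^{1,\omega}(\mathbb R^n)$, with $f(0)=1$ and $[f\ge0]$ compact, which is a superposition on no ball.*

*Proof.* There are profiles with arbitrarily large $\int_0^1\psi^2$: subtract $1$ from a smooth, nonnegative, periodic function of mean one concentrated near the integers. Choose for $B_i$ a profile $\psi$ with
$$2^{-i}|B_i|\,\|\chi\|_2^2\int_0^1\psi^2\ge i+3 .$$

Put $f_0=1-3|x|^2$ and $f_i=-2^{-i}U_i$ for $i\ge1$. By assumption, $R(\lambda)\to\infty$. By Lemma 4.1, we can therefore take $\delta_i$ so small that the following hold:

- $g^{(i)}$ satisfies the bounds of Corollary 3.5(b);
- $|U_i|\le1$, $|\nabla U_i|\le1$, and $\nabla U_i$ has modulus of continuity $\omega$;
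- $D^2U_i\ge-5I$;
- $\ell_i(f_i)\le-i-2$, and (13) is satisfied.

The function $f=\sum_{i\ge0}f_i$ is of class $C^{1,\omega}$. Its partial sums have Hessian at most $-I$, so it is concave. Moreover $f(0)=1$, $f\le2-3|x|^2$, and $\ell_i(f)\le-i$ for all $i\geq1$.

If $f$ were a superposition on a ball $B$ of our list, (12) would give $\ell_i(f)\ge-3M_*\|b\|_{L^1(\mu)}$ for the infinitely many $i$ with $B_i=B$. This is a contradiction. □

We can now state the main result.

**Theorem 4.4.** *Let $n\ge5$ and let $\omega$ be a modulus. The following are equivalent:*

(a) *$\omega(t)=O(t)$ as $t\to0$;*

(b) *every function in $C^{1,\omega}(\mathbb R^n)$ is, on every ball, a sum of $2n+1$ bounded continuous quasiconvex functions;*

(c) *every radiant function in $C^{1,\omega}(\mathbb R^n)$ is a signed superposition on some ball;*

(d) *every concave function in $C^{1,\omega}(\mathbb R^n)$ is a superposition on some ball.*

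*For $n=4$ and $\omega(t)=t^\alpha$, $0<\alpha\le1$, statements* (a), (b) *and* (c) *are equivalent.*

*Proof.* Proposition 2.3(a) gives (a) ⇒ (b), and (b) implies both (c) and (d). Theorem 4.2 gives (c) ⇒ (a), also for $n=4$ and Hölder moduli. Theorem 4.3 gives (d) ⇒ (a). □

For general moduli in dimension four, a logarithmic gap remains between Proposition 2.3 and Theorem 4.2.

We return to the sets of [14]. If a cogauge of a strongly shady set $C$ is of class $C^{1,1}$ on $\operatorname{cone}C$, the proof of Proposition 2.3(a) makes it locally a finite sum of quasiconvex functions there. For $n\ge6$, no weaker modulus suffices, even for a superposition.

**Theorem 4.5.** *Let $n\ge6$, and let $\omega$ be a modulus such that $\omega(t)/t$ is unbounded. There is a strongly shady set $C\subseteq\mathbb R^n$ such that every cogauge of $C$ is of class $C^{1,\omega}$ on the open set $\operatorname{cone}C$, but is a superposition on no ball contained in it.*

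*Proof.* Let $f$ be the function given by Theorem 4.3 on $\mathbb R^d$, and put
$$F(w,z)=\min_{y\in[f\ge0]}\big(zf(y)+\langle\nabla f(y),w-zy\rangle\big).$$
This is the minimum of a compact family of linear functions, so it is continuous and superlinear. By concavity of $f$, we have $F(w,z)=zf(w/z)$ on the open cone
$$K=\{(w,z):\ z>0,\ f(w/z)>0\}.$$
Since $[f\ge0]$ is compact, $F$ vanishes on the boundary of $K$. The set $[F>0]$ is connected and contains $K$, so it equals $K$.

By [14, Theorem 3.6], the set $C=[F\ge1]$ is strongly shady. We have $\operatorname{cone}C=K$, and on $K$ every cogauge of $C$ equals $zf(w/z)$, which is of class $C^{1,\omega}$.

Suppose that this function is a superposition on a ball in $K$. By Fubini's theorem, the representation restricts to almost every section $z=\text{const}$ of the ball. Then $f$ is a superposition on a ball of $\mathbb R^d$, contrary to its choice. □

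In particular the conclusion holds for the greatest continuous concave cogauge $\gamma_C$ of [14], and for the Minkowski cogauge of $C$, which is a radiant function.

## 5. The distance defined by convex sets

For probability measures $P$ and $P'$ on the closed unit ball of $\mathbb R^n$, put
$$d_c(P,P')=\sup_L|P(L)-P'(L)|,\qquad W_1(P,P')=\sup_f\int f\,d(P-P'),$$
where $L$ runs over the closed convex sets and $f$ over the $1$-Lipschitz functions on $\mathbb R^n$. The inequality below comes from a routine smoothing argument. The point of the theorem is that its exponent is optimal.

**Theorem 5.1.** *In every dimension, $W_1\le\sqrt{2d_c}+2d_c$. If $n\ge4$, no inequality $W_1\le c\,d_c^{\,\beta}$ with $\beta>1/2$ holds, even when $P$ is uniform and $P'$ has a smooth density bounded by twice that of $P$. If $n\ge5$, there is a sequence of such pairs with $0<d_c\to0$ and $W_1\gtrsim\sqrt{d_c}$.*

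*Proof.* Let $f$ be $1$-Lipschitz and put $f_\varepsilon(x)=\inf_y\big(f(y)+|x-y|^2/(2\varepsilon)\big)$. Then $f-\varepsilon/2\le f_\varepsilon\le f$. The function $f_\varepsilon$ is the difference of the convex functions $|x|^2/(2\varepsilon)$ and $|x|^2/(2\varepsilon)-f_\varepsilon$. Their oscillations on the unit ball add up to at most $2+1/\varepsilon$. Integrating over their sublevel sets gives
$$W_1\le\varepsilon/2+(2+1/\varepsilon)\,d_c,$$
and optimizing in $\varepsilon$ proves the inequality.

Now let $B$ be the unit ball, $\psi(t)=\cos2\pi t$, and $P$ the uniform measure on $B$. Put $\bar g=\int g\,dP$ and
$$dP'=\Big(1+\frac{g-\bar g}{8\pi^2}\Big)dP .$$
Since $|g|\le4\pi^2$, this is a probability measure of the stated kind. Corollary 3.5(a) gives $d_c\lesssim\lambda^{-2}\Gamma_n(\lambda)$.

The function $g$ is $M\lambda$-Lipschitz. As $\delta\to0$ we have $\bar g\to0$, while $\int g^2\,dP$ has a positive limit, by the argument of Lemma 4.1(c). Testing with $g/(M\lambda)$ gives $W_1\gtrsim1/\lambda$ for small $\delta$. The remaining assertions follow by letting $\delta\to0$. □
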